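\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\DS}{\mathrm{DS}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Sharp remainder bounds for overflow probabilities of Markov-modulated infinite-server queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider an infinite-server queue in which an irreducible Markov chain with $d$ states modulates the arrival rate and the work rate, both positive, as well as the service requirement distribution. The arrival rates are multiplied by $n$. For a level $a$ above all attainable parameters, the probability of having at least $na$ jobs at a fixed time is $\exp(-nI(a)-r_n)$, and the large deviations principle gives $r_n=o(n)$. We determine how large $r_n$ can be. For arbitrary service requirements, a nonnegative nondecreasing sequence $\rho_n$ lies eventually below the remainder of some queue if and only if $\sum_n\rho_n n^{-3/2}(\log n)^{-1/2}<\infty$. Moreover, $r_n=o(\sqrt{n\log n})$, which is optimal already for $d=2$. For exponential requirements and a chain with positive transition rates and initial probabilities, the worst case is $(d-\frac12)\log n+O(1)$. For requirements with four phases, the coefficient of $\log n$ can be of order at least $d\,\alpha(d)$, where $\alpha$ is the inverse Ackermann function.
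\end{abstract}

\section{Introduction}
An infinite-server queue in a random environment overflows in two stages. The environment first follows a path that makes the expected number of jobs nearly maximal, and the arrivals and departures then produce a Poisson deviation on top of that. When only the arrival rates are scaled, the first stage is free on the exponential scale. The rate function of a Markov-modulated queue therefore does not depend on the transition rates.

The cost of steering the environment appears in the remainder of the large deviations approximation. This remainder determines how accurate the approximation is, and we ask how large it can be.

\emph{Model.} We use the model of Jansen, Mandjes, De~Turck and Wittevrongel \cite{JMDW}, in which the service requirements and the work rate are modulated simultaneously. The background process is an unscaled irreducible Markov chain with $d$ states. State $i$ has arrival rate $n\lambda_i>0$ and work rate $\mu_i>0$. Service requirements are exponential in \cite{JMDW}. We also allow other distributions, as suggested in the closing section of that paper.

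\emph{Main result.} Let $M_n(t)$ be the number of jobs at a fixed time $t$, starting from an empty system. For $a$ above the largest attainable parameter, write
\[
\PP(M_n(t)\geq na)=e^{-nI(a)-r_n},
\]
where $I$ is the rate function. The large deviations principle (LDP) of \cite{JMDW} yields $r_n=o(n)$. We prove the following.
\begin{enumerate}
\item For arbitrary requirements, $r_n$ is bounded by a nondecreasing sequence $\rho_n\geq0$ with
\begin{align}
\sum_{n\geq2}\frac{\rho_n}{n^{3/2}\sqrt{\log n}}<\infty. \label{eq:test}
\end{align}
Conversely, for every such sequence there is a two-state queue with $r_n\geq\rho_n$ for all large $n$ (Theorems~\ref{thm:general} and~\ref{thm:converse}).
\item For exponential requirements, the worst case for a given chain is $r_n=\beta^*\log n+O(1)$, with $\beta^*$ an explicit maximum over finitely many words. If all transition rates and initial probabilities are positive, then $\beta^*=d-\frac12$ (Corollary~\ref{co:exp}).
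\item For phase-type requirements with four phases, the coefficient of $\log n$ can be as large as a constant times $d\,\alpha(d)$, where $\alpha$ is the inverse Ackermann function. No bound linear in $d$ is then possible (Theorem~\ref{thm:ackermann}).
\end{enumerate}

\emph{Literature.} The analysis of these queues rests on the mixed Poisson representation of D'Auria \cite{DAuria}. Two special cases have received most attention. In Model~I the requirements are standard exponential and the work rate is modulated. In Model~II the requirements are modulated and the work rate is $1$. Logarithmic asymptotics were obtained for Model~I in \cite{BDKM} and for Model~II in \cite{BM}. The LDP for the combined model is due to \cite{JMDW}. We have used the arXiv version of that paper, to which all numbers refer. A functional LDP for Cox/G/$\infty$ queues is proved in \cite{DGC}.

The closest work is that of Blom, De~Turck and Mandjes \cite{BDM}, who find exact asymptotics for Models~I and~II with exponential requirements. There the maximizing background path has $D\leq d-1$ jumps, and $r_n=\frac12(D+1)\log n+O(1)$ if the chain can follow that path directly. Our Theorem~\ref{thm:exact} extends this result. It follows their plan of combining a local expansion around the maximizing path with a Poisson tail estimate.

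We also use Davenport--Schinzel sequences \cite{DS,SA}, which describe the order in which curves appear on their envelope, and the construction of Wiernik and Sharir \cite{WS} for line segments.

\emph{Contributions.} We reduce the computation of the largest attainable parameter to a convex minimization in one variable. This leads to a classification of the maximizing paths in the exponential model. One such path always avoids the pattern $i\dots j\dots i\dots j$, and every order of states that avoids this pattern occurs for an open set of parameters. Modulating requirements and work rate together thus raises the largest necessary number of jumps from $d-1$ to $2d-2$.

The criterion \eqref{eq:test} assumes nothing about the requirement distributions. We know of no earlier bound better than $o(n)$ in this generality. The matching examples use continuous densities that are arbitrarily close to the exponential density. Polynomial prefactors can therefore be destroyed by a very small change in the model.

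\emph{Organization.} Section~2 defines the remainder and relates it to the background process. Section~3 contains the upper bounds and the exact asymptotics. Sections~4 and~5 construct the examples that give the lower bounds, and Section~6 lists what remains open. The appendices treat Poisson tails (Section~A) and the probability of following a given path (Section~B).

\section{Model and problem description}
Let $J$ be an irreducible continuous-time Markov chain on $\mathcal{E}=\{1,\dots,d\}$ with transition rates $q_{ij}$ and initial distribution $p$. Put $q_i=\sum_{j\neq i}q_{ij}$ and $q=\max_iq_i$. We call $J$ \emph{positive} if $p_i>0$ for all $i$ and $q_{ij}>0$ for all $i\neq j$.

In state $i$, the Poisson arrival rate is $n\lambda_i>0$ and every server works at rate $\mu_i>0$. A job arriving in state $i$ has an independent service requirement in $(0,\infty)$, which exceeds $x$ with probability $\Fb_i(x)$. The exponential model is the case $\Fb_i(x)=e^{-\kappa_ix}$ with $\kappa_i>0$. The system starts empty and $t>0$ is fixed.

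A \emph{path} is a right-continuous step function $f\colon[0,t]\to\mathcal{E}$. Its \emph{itinerary} is the word formed by the states that it visits, in order. Define
\[
x_f(s)=\int_s^t\mu_{f(r)}\,\dd r,\qquad
\phi_t(f)=\int_0^t\lambda_{f(s)}\Fb_{f(s)}(x_f(s))\,\dd s .
\]
Given $J$, a job that arrives at time $s$ is present at time $t$ with probability $\Fb_{J(s)}(x_J(s))$, independently of the other jobs. By thinning, $M_n(t)$ is conditionally Poisson with mean $n\phi_t(J)$.

Let $a_+=\sup_f\phi_t(f)$. In the terminology of \cite{JMDW}, this is the largest attainable parameter. Fix $a>a_+$ and put
\[
I(a)=a_+-a+a\log(a/a_+),\qquad\theta=a/a_+-1.
\]
Our object of study is the \emph{remainder}
\[
r_n=-\log\PP(M_n(t)\geq na)-nI(a).
\]
In the exponential model, $r_n=o(n)$ by \cite[Ex.~4.6]{JMDW}.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the queue, on $t$ and on $a$. We write $|U|$ for the Lebesgue measure of $U$ and $\mu^*$ for $\max_i\mu_i$.

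The remainder is governed by the \emph{deficit} $R(f)=a_+-\phi_t(f)$. Let $\Pi_n(z)$ be the probability that a Poisson variable with mean $z$ is at least $na$. Then
\begin{align}
\PP(M_n(t)\geq na)=\EE\,\Pi_n(na_+-nR(J)). \label{eq:mix}
\end{align}
Together with Lemma~\ref{lem:poisson}, this gives, for $0\leq\epsilon\leq a_+/2$,
\begin{align}
r_n&\leq\tfrac12\log n+Cn\epsilon-\log\PP(R(J)\leq\epsilon)+C, \label{eq:rup}\\
r_n&\geq\tfrac12\log n-\log\EE e^{-\theta nR(J)}-C. \label{eq:rlow}
\end{align}

\section{Bounds on the remainder}
We first express the deficit in terms of an envelope of $d$ curves. To this end we measure time backwards from $t$, in units of work.

A \emph{control} is a step function $v\colon[0,X)\to\mathcal{E}$, and its \emph{duration} is $\int_0^X\mu_{v(x)}^{-1}\,\dd x$. The relations $X=x_f(0)$ and $v(x_f(s))=f(s)$ identify paths with controls of duration $t$, up to the values at finitely many points. Put $L=2t\mu^*$. For $h\in\mathbb{R}$ define
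\[
g_i(x)=\frac{\lambda_i\Fb_i(x)-h}{\mu_i},\qquad G(x)=\max_ig_i(x),\qquad
\Phi(h)=ht+\int_0^LG(x)^+\,\dd x.
\]
The functions $g_i$ and $G$ depend on $h$, and they are right-continuous and nonincreasing in $x$. Hence $\{G>0\}$ and $\{G\geq0\}$ are initial intervals of $[0,L)$. Denote their lengths by $X_-$ and $X_+$.

\begin{lemma}
\label{lem:identity}
For every $h$ and every path $f$ with control $v\colon[0,X)\to\mathcal{E}$,
\begin{align}
\Phi(h)-\phi_t(f)=\int_0^X\big(G(x)-g_{v(x)}(x)\big)\,\dd x+\int_X^{X_-}G(x)\,\dd x. \label{eq:identity}
\end{align}
Both terms on the right are nonnegative.
\end{lemma}
\begin{proof}
The substitution $x=x_f(s)$ gives $\phi_t(f)=ht+\int_0^Xg_{v(x)}(x)\,\dd x$. Subtract this from $\Phi(h)=ht+\int_0^{X_-}G(x)\,\dd x$. The last, oriented, integral in \eqref{eq:identity} is nonnegative because $G>0$ on $[0,X_-)$ and $G\leq0$ on $(X_-,L)$.
\end{proof}

The next proposition shows that the best choice of $h$ gives $a_+$. It also bounds the number of jumps needed to come close to $a_+$. Its last step uses the splicing idea of \cite[Lem.~4.5]{JMDW}.

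\begin{proposition}
\label{pr:dual}
We have $a_+=\min_{h\in\mathbb{R}}\Phi(h)$. Moreover, there is a countable family of positive numbers $A_U$ with $\sum_U\sqrt{A_U}<\infty$ and the following property. For every $\eta>0$, some path $f$ has at most $1+2\#\{U:A_U>\eta\}$ jumps and satisfies $R(f)\leq\sum_{U:A_U\leq\eta}A_U$.
\end{proposition}
\begin{proof}
The function $\Phi$ is finite and convex, and $\Phi(h)\geq|h|t$ by the choice of $L$. Let $h$ be a minimizer and put $\mathcal{A}(x)=\{i:g_i(x)=G(x)\}$. As a function of $h$, the integrand $G(x)^+$ is a maximum of affine functions with slopes $-1/\mu_i$ and $0$. By dominated convergence, the conditions $\Phi'(h+)\geq0\geq\Phi'(h-)$ read
\begin{align}
\int_0^{X_-}\min_{i\in\mathcal{A}(x)}\frac1{\mu_i}\,\dd x\;\leq\;t\;\leq\;\int_0^{X_+}\max_{i\in\mathcal{A}(x)}\frac1{\mu_i}\,\dd x. \label{eq:opt}
\end{align}

Label the states so that $\mu_1\leq\dots\leq\mu_d$. For $j\geq2$ let $u_j=g_j-\max_{i<j}g_i$ on $[0,L)$. This function is right-continuous and has bounded variation. The components $U$ of $\{u_j>0\}$ are therefore countably many intervals of positive length. Put $A_U=\int_Uu_j$. Any two components are separated by a point where $u_j\leq0$, so $\sum_U\sup_Uu_j$ is at most $\sup|u_j|$ plus the variation of $u_j$. By the Cauchy--Schwarz inequality,
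\[
\sum_U\sqrt{A_U}\leq\Big(\sum_U|U|\Big)^{1/2}\Big(\sum_U\sup_Uu_j\Big)^{1/2}<\infty.
\]

Let $S_j$ be the union of the finitely many components with $A_U>\eta$, and let $S_1=[0,L)$. Define the step function $v_+(x)=\max\{j:x\in S_j\}$. If $v_+(x)=j$, then $g_j(x)>g_i(x)$ for all $i<j$. Hence $j\leq\min\mathcal{A}(x)$ and $G(x)-g_j(x)=\sum_{k>j}u_k(x)^+$. Since $x\notin S_k$ for $k>j$, we obtain
\[
\frac1{\mu_{v_+(x)}}\geq\max_{i\in\mathcal{A}(x)}\frac1{\mu_i},\qquad
\int_0^L\big(G(x)-g_{v_+(x)}(x)\big)\,\dd x\leq\sum_{U:A_U\leq\eta}A_U,
\]
where the sum includes the components for all $j$. Repeating the construction with the labels reversed gives a second family of components and a step function $v_-$. It satisfies the corresponding integral bound and $1/\mu_{v_-(x)}\leq\min_{i\in\mathcal{A}(x)}1/\mu_i$. From now on, $U$ ranges over both families.

For $y\in[0,X_+]$, put $X=\max\{y,X_-\}$ and consider the control equal to $v_+$ on $[0,y)$ and to $v_-$ on $[y,X)$. Its duration is continuous in $y$. By \eqref{eq:opt}, it is at most $t$ for $y=0$ and at least $t$ for $y=X_+$. So some $y$ gives a path $f$, which has at most the stated number of jumps. As $G=0$ on $(X_-,X_+)$, Lemma~\ref{lem:identity} yields $\Phi(h)-\phi_t(f)\leq\sum_{U:A_U\leq\eta}A_U$. Letting $\eta\downarrow0$ shows that $a_+\geq\Phi(h)$. The opposite inequality also follows from Lemma~\ref{lem:identity}.
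\end{proof}

In the exponent, following a component $U$ costs about $\log n$ and ignoring it costs about $nA_U$. Taking the cheaper option for each component gives a bound for all requirement distributions.

\begin{theorem}
\label{thm:general}
For every queue as in Section~2 and every $a>a_+$, there is a nondecreasing sequence $\rho_n\geq0$ satisfying \eqref{eq:test} such that $r_n\leq\rho_n$ for all $n\geq2$. In particular, $r_n=o(\sqrt{n\log n})$.
\end{theorem}
\begin{proof}
Take the path $f$ of Proposition~\ref{pr:dual} with $\eta=(\log n)/n$. Its number of jumps $K$ is at most $1+2\eta^{-1/2}\sum_U\sqrt{A_U}\leq Cn$, and $R(f)\to0$ as $n\to\infty$. By Lemma~\ref{lem:follow} and \eqref{eq:rup} with $\epsilon=R(f)+1/n$, we have $r_n\leq CnR(f)+C(K+1)\log n$ for large $n$. Hence, for all $n\geq2$,
\[
r_n\leq\rho_n:=C\Big(\log n+\sum_U\min\{\log n,nA_U\}\Big).
\]
This sequence is nondecreasing. For $0<A\leq1/3$, split the following sum at $n_0=\lceil A^{-1}\log(1/A)\rceil$ to get
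\[
\sum_{n\geq2}\frac{\min\{\log n,nA\}}{n^{3/2}\sqrt{\log n}}
\leq CA\sqrt{\frac{n_0}{\log n_0}}+C\sqrt{\frac{\log n_0}{n_0}}\leq C\sqrt A.
\]
The left side is bounded uniformly in $A$, so the bound $C\sqrt A$ also holds for $A>1/3$. Summing over $U$ proves \eqref{eq:test}.

The terms of \eqref{eq:test} with index in $[n,2n]$ add up to at least $c\rho_n/\sqrt{n\log n}$, so this ratio tends to $0$. Finally, $r_n\geq-C$ by \eqref{eq:rlow}.
\end{proof}

To show that logarithmic bounds are attained, we need exact asymptotics. These hold when the envelope $G$ has no degeneracies.

\begin{definition}
\label{def:regular}
The queue is \emph{regular} with itinerary $w=(w_1,\dots,w_m)$ if all $\Fb_i$ are continuously differentiable and there are $h$ and $x_0>x_1>\dots>x_m=0$ such that:
\begin{enumerate}
\item[(R1)] $G(x_0)=0$ and $\sum_{k=1}^m(x_{k-1}-x_k)/\mu_{w_k}=t$;
\item[(R2)] for $x\in[0,x_0]$, we have $g_i(x)=G(x)$ if and only if $i=w_k$ for some $k$ with $x\in[x_k,x_{k-1}]$;
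\item[(R3)] the numbers $\sigma_0=-g'_{w_1}(x_0)$ and $\sigma_k=g'_{w_k}(x_k)-g'_{w_{k+1}}(x_k)$, $1\leq k<m$, are positive.
\end{enumerate}
\end{definition}

In this case, let $v^*$ be the control equal to $w_k$ on $(x_k,x_{k-1})$, and let $f^*$ be its path. Lemma~\ref{lem:identity} gives $\phi_t(f^*)=\Phi(h)=a_+$, so the left side of \eqref{eq:identity} is $R(f)$.

The chain may need detours to follow $f^*$. Let $w$ be any word in which adjacent letters differ. Write $\delta_0$ for the least number of transitions of positive rate leading from $\{i:p_i>0\}$ to $w_1$, and $\delta_k$ for the least number leading from $w_k$ to $w_{k+1}$. Put
\[
\beta(w)=\tfrac12+\delta_0+\sum_{k=1}^{m-1}\big(\delta_k-\tfrac12\big).
\]
Then $\beta(w)\geq m/2$, with equality if $J$ is positive.

\begin{theorem}
\label{thm:exact}
Let the queue be regular with itinerary $w$, and put $\gamma=\beta(w)-\frac12$. Then, for $a>a_+$,
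\[
\PP(M_n(t)\geq na)\sim B\,(\theta n)^{-\gamma}\,\Pi_n(na_+),
\]
where $B>0$ is given in \eqref{eq:B}. In particular, $r_n=\beta(w)\log n+O(1)$.
\end{theorem}
\begin{proof}
We first determine $\PP(R(J)\leq\epsilon)$ for small $\epsilon$. Let $t_1<\dots<t_{m-1}$ be the jump times of $f^*$, and put $t_0=0$ and $t_m=t$.

\emph{Step 1: paths with a small deficit.} Let $f$ be a possible path of $J$ with $R(f)\leq\epsilon$. Since $G$ is monotone and $G'(x_0)<0$, the second term in \eqref{eq:identity} gives $|X-x_0|\leq C\sqrt\epsilon$. Extend $v^*$ by the value $w_1$ slightly beyond $x_0$. By (R2), (R3) and compactness,
\[
G(x)-g_i(x)\geq c\min\{1,|x-x_1|,\dots,|x-x_{m-1}|\}\qquad\text{for }i\neq v^*(x).
\]
The first term in \eqref{eq:identity} thus gives $|\{v\neq v^*\}|\leq C\sqrt\epsilon$. Hence the integrals of $1/\mu_v$ and $1/\mu_{v^*}$ over $[0,x]$ differ by at most $C\sqrt\epsilon$, and so $\sup_s|x_f(s)-x_{f^*}(s)|\leq C\sqrt\epsilon$. Returning to ordinary time, we find a constant $C_1$ with
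\begin{align}
|\{f\neq f^*\}|<C_1\sqrt\epsilon. \label{eq:close}
\end{align}
Near $x_k$, we have $G-g_i\geq c$ for each state $i$ with $g_i(x_k)<G(x_k)$. After enlarging $C_1$, it follows that $f$ spends less than $C_1\epsilon$ time outside $\{w_k,w_{k+1}\}$ in a fixed neighborhood of $t_k$, for $1\leq k<m$. Likewise, it spends less than $C_1\epsilon$ time outside $w_1$ in a fixed neighborhood of $0$.

Consequently, $f$ reaches $w_1$ by time $C_1\epsilon$, which takes at least $\delta_0$ jumps. By \eqref{eq:close}, it visits $w_k$ during $(t_k-C_1\sqrt\epsilon,t_k)$ and $w_{k+1}$ during $(t_k,t_k+C_1\sqrt\epsilon)$. Between these visits there is a passage from $w_k$ to $w_{k+1}$ that lasts less than $C_1\epsilon$ and has at least $\delta_k$ jumps.

\emph{Step 2: additional jumps are negligible.} Put $N=\sum_{k=0}^{m-1}\delta_k$ and select $\delta_k$ jump times from the $k$th of these passages, $0\leq k<m$. The resulting $N$-tuple lies in a deterministic set of volume $O(\epsilon^\gamma)$.

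Suppose that $f$ has a further jump at time $s$. Then $[s-C_1\sqrt\epsilon,s+C_1\sqrt\epsilon]$ contains one of $t_0,\dots,t_m$ or another jump of $f$. Otherwise $f$ would differ from $f^*$ on one half of this interval, contradicting \eqref{eq:close}. So either an unselected jump lies within $2C_1\sqrt\epsilon$ of some $t_k$, or two unselected jumps lie within $C_1\sqrt\epsilon$ of each other. In both cases, a tuple of $N+1$ or $N+2$ distinct jump times lies in a deterministic set of volume $O(\epsilon^{\gamma+1/2})$.

By uniformization, the jump times of $J$ form a subset of a Poisson process with rate $q$. The expected number of $l$-tuples of distinct Poisson points in a set is $q^l$ times its volume. Therefore the probability that $R(J)\leq\epsilon$ and $J$ has more than $N$ jumps is $O(\epsilon^{\gamma+1/2})$.

\emph{Step 3: paths with $N$ jumps.} Each passage now follows a shortest route. Fix these routes. Call a state of route $k$ \emph{inserted} if it differs from $w_k$ and $w_{k+1}$, or, for $k=0$, if it differs from $w_1$. Write $\epsilon\eta_{k,i}$ for the time spent in the inserted state $i$ of route $k$. For $1\leq k<m$, write $x_k+\sqrt\epsilon\,\xi_k$ for the value of $x_f$ at the end of route $k$. By Step~1, $(\xi,\eta)$ stays in a bounded set when $R(f)\leq\epsilon$.

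Computed backwards from $t$, the jump times are a triangular affine function of $(\xi,\eta)$, with Jacobian $\epsilon^\gamma\prod_{k=2}^m\mu_{w_k}^{-1}$ in absolute value. Because the duration equals $t$,
\[
X=x_0+\sqrt\epsilon\sum_{k=1}^{m-1}\omega_k\xi_k+O(\epsilon),\qquad
\omega_k=\mu_{w_1}\Big(\frac1{\mu_{w_k}}-\frac1{\mu_{w_{k+1}}}\Big).
\]
Put $\Delta_{k,i}=\mu_i(G(x_k)-g_i(x_k))$, which is positive for inserted states. By \eqref{eq:identity}, $R(f)/\epsilon$ converges, uniformly on bounded sets, to
\[
\Psi(\xi,\eta)=\frac12\sum_{k=1}^{m-1}\sigma_k\xi_k^2+\frac{\sigma_0}2\Big(\sum_{k=1}^{m-1}\omega_k\xi_k\Big)^2+\sum_{k,i}\Delta_{k,i}\eta_{k,i}.
\]
The density of the jump times is the initial probability, times the product of the transition rates, times $\exp(-\int_0^tq_{f(s)}\,\dd s)$. The last factor converges to its value at $f^*$. On the domain $\eta\geq0$, the volume of $\{\Psi\leq u\}$ is proportional to $u^\gamma$. Thus $\{\Psi\leq1\}$ has volume $\int e^{-\Psi}/\Gamma(\gamma+1)$. Evaluating this integral and summing over the routes gives
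\begin{align}
\PP(R(J)\leq\epsilon)\sim\frac{B\epsilon^\gamma}{\Gamma(\gamma+1)}, \label{eq:small}
\end{align}
where
\begin{align}
B=W_0\,e^{-\int_0^tq_{f^*(s)}\dd s}\Big(1+\sigma_0\sum_{k=1}^{m-1}\frac{\omega_k^2}{\sigma_k}\Big)^{-1/2}\prod_{k=1}^{m-1}\frac{W_k}{\mu_{w_{k+1}}}\sqrt{\frac{2\pi}{\sigma_k}}. \label{eq:B}
\end{align}
Here $W_k$ is a sum over the shortest routes for passage $k$. A route contributes the product of its transition rates divided by $\prod_i\Delta_{k,i}$, taken over its inserted states. For $k=0$ this is multiplied by the initial probability of its first state. If $N=0$, then \eqref{eq:small} follows directly from Step~2, with $B=\PP(J=f^*)$.

\emph{Step 4: mixing.} By \eqref{eq:small}, $n^\gamma\PP(nR(J)\leq u)$ is at most $Cu^\gamma$ and converges to $Bu^\gamma/\Gamma(\gamma+1)$, for $u>0$. By Lemma~\ref{lem:poisson}, $\Pi_n(na_+-u)/\Pi_n(na_+)$ is at most $e^{-\theta u}$ and converges to it locally uniformly. It follows from \eqref{eq:mix} that $n^\gamma\PP(M_n(t)\geq na)/\Pi_n(na_+)\to B\theta^{-\gamma}$.
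\end{proof}

For one switch through one inserted state and $\delta_0=0$, \eqref{eq:small} has order $\epsilon^{3/2}$. Example~2 in the arXiv version of \cite{BDM} reports order $\epsilon^2$. The calculation there counts only detours that contain the optimal switching time, whereas a detour can lie anywhere within distance of order $\sqrt\epsilon$ of it.

We next bound the length of the itinerary, without assuming regularity. A word is a \emph{Davenport--Schinzel word of order $s$} if adjacent letters differ and it has no alternating subsequence $i,j,i,j,\dots$ of length $s+2$ with $i\neq j$. Let $\DS_s(d)$ be the maximal length of such a word on $d$ letters. It is classical that $\DS_2(d)=2d-1$, and that $\DS_s(d)=o(d\log d)$ for fixed $s$; see \cite{DS,SA}. A phase-type distribution is \emph{acyclic} if its phases can be ordered so that its subgenerator is triangular.

\begin{theorem}
\label{thm:phase}
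Suppose that all requirements are acyclic phase-type with at most $\nu$ phases. Then $a_+$ is attained by a path whose itinerary $w$ is a Davenport--Schinzel word of order $2\nu$, and $r_n\leq\beta(w)\log n+O(1)$ for $a>a_+$. If $J$ is positive, then $\beta(w)\leq\frac12\DS_{2\nu}(d)$.
\end{theorem}
\begin{proof}
Let $h$ minimize $\Phi$. The tails are positive, smooth and strictly decreasing, so $X_-=X_+=:x_0$. By \eqref{eq:opt}, $0<x_0\leq t\mu^*<L$. Hence $G(x_0)=0$, which means that
\begin{align}
h=\max_i\lambda_i\Fb_i(x_0)>0. \label{eq:h}
\end{align}
Each difference $g_i-g_j$ has the form $\sum_lP_l(x)e^{-s_lx}$, with real $s_l$ and polynomials $P_l$ such that $\sum_l(1+\deg P_l)\leq2\nu+1$. By repeated use of Rolle's theorem, it has at most $2\nu$ zeros or vanishes identically. In the second case, letting $x\to\infty$ and using $h>0$ gives $\mu_i=\mu_j$.

It follows that the two integrands in \eqref{eq:opt} agree outside a finite set. Up to its values at finitely many points, $v^*(x)=\min\mathcal{A}(x)$ is therefore a control on $[0,x_0)$ of duration $t$. Its path has deficit $0$ by \eqref{eq:identity}. Different letters of its itinerary $w$ have different curves, and an alternation of length $2\nu+2$ would force $2\nu+1$ zeros. So $w$ is a Davenport--Schinzel word of order $2\nu$.

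Let $x_1>\dots>x_{m-1}$ be the jump points of $v^*$. Fix shortest routes and consider the paths parametrized in Step~3 above, with $|\xi_k|\leq1$ and $0<\eta_{k,i}\leq1$. For small $\epsilon$ they have probability at least $c\epsilon^{\beta(w)-1/2}$. The $g_i$ are Lipschitz, $G(x_0)=0$, and $g_{w_k}(x_k)=g_{w_{k+1}}(x_k)=G(x_k)$ for $1\leq k<m$. So by \eqref{eq:identity} these paths have deficit at most $C\epsilon$. Take $\epsilon=1/n$ and apply \eqref{eq:rup}.
\end{proof}

\section{Examples: exponential and phase-type requirements}
In the exponential model, Theorem~\ref{thm:phase} excludes the pattern $i\dots j\dots i\dots j$. We will show that nothing else is excluded. We begin with a maximizing path that returns to a state, which is never necessary in Models~I and~II.

\begin{example}
Take $d=2$, $\lambda=(192,16)$, $\kappa=(2,1)$, $\mu=(9,1)$ and $t=\frac{11}9\log2$. With $h=3$ and $y=e^{-x}$,
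\[
g_1(x)=\tfrac13(64y^2-1),\qquad g_1(x)-g_2(x)=\tfrac83(2y-1)(4y-1).
\]
Definition~\ref{def:regular} holds with $w=(1,2,1)$ and $x_k=(3-k)\log2$. Integration along this path gives $a_+=25/2$. For a positive chain and $a>25/2$, the overflow probability is thus of order $n^{-3/2}e^{-nI(a)}$.
\end{example}

The general construction adds one curve at a time, as in the familiar examples of envelopes of parabolas.

\begin{theorem}
\label{thm:realize}
Fix $t>0$ and a nonempty Davenport--Schinzel word $w$ of order $2$ with letters in $\mathcal{E}$. There is a nonempty open set of parameters $(\lambda,\kappa,\mu)\in(0,\infty)^{3d}$ for which the exponential model is regular with itinerary $w$.
\end{theorem}
\begin{proof}
We first construct curves $g_i(x)=b_ie^{-\kappa_ix}-c_i$, with $b_i,c_i,\kappa_i>0$, whose envelope $G$ is positive on $[0,1]$ and satisfies (R2) and (R3) with $x_0=1$. We use induction on the number of distinct letters of $w$. For one letter, take $e^{-x}-e^{-2}$.

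Some letter $j$ occurs exactly once in $w$. Indeed, if there is a repetition, choose two equal letters at minimal distance and let $j$ lie between them. It cannot occur again between them, by minimality, or outside them, because $w$ has order $2$.

Delete $j$, merge its neighbors if they are equal, and take curves for the shorter word. Their envelope $G$ is strongly convex and strictly decreasing on $[0,1]$. Choose $z\in[0,1]$ as follows. If $j$ had two different neighbors, $z$ is the breakpoint between their pieces. If it had two equal neighbors, $z$ is an interior point of the merged piece. If it was the first or the last letter, $z$ is $1$ or $0$, respectively.

Let $-s<0$ be a one-sided derivative of $G$ at $z$, and put
\[
g(x)=G(z)+\frac s\kappa\big(e^{-\kappa(x-z)}-1\big).
\]
As $\kappa\downarrow0$, we have $g''\to0$ uniformly on $[0,1]$ and $s/\kappa\to\infty$. For small $\kappa$, the function $G-g$ is therefore strongly convex with minimum $0$ at $z$, and $s/\kappa>G(z)$. Now let $g_j=g+\epsilon$ with $\epsilon>0$ small. This curve has the required form, and it exceeds $G$ exactly on a short interval around $z$. An endpoint of this interval in $(0,1)$ is not a breakpoint of $G$, and the crossing there is transversal by strong convexity. The new envelope has itinerary $w$, which completes the induction.

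Subtract $G(1)$ from all curves. Give the states not used by $w$ curves that lie strictly below the envelope on $[0,1]$. For $\tau>0$, the choice $h=1$, $\lambda_i=b_i/c_i$, $\mu_i=\tau/c_i$ reproduces all curves up to the common factor $1/\tau$. Choose $\tau$ so that (R1) holds. The queue is then regular with itinerary $w$.

It remains to prove openness. By \eqref{eq:identity}, the endpoint $X$ of a maximizing control equals $X_-$ for every minimizer of $\Phi$. So \eqref{eq:h} shows that the minimizer is unique. As $\Phi$ is convex, the minimizer depends continuously on $(\lambda,\kappa,\mu)$. Small changes of the parameters thus give $C^1$-small changes of the curves. These preserve (R2), (R3) and the simple zero of $G$, with nearby points $x_k$. The duration condition in (R1) follows from \eqref{eq:opt}.
\end{proof}

\begin{corollary}
\label{co:exp}
Fix $J$ and $t$, and let $\beta^*$ be the maximum of $\beta(w)$ over all Davenport--Schinzel words of order $2$ on $\mathcal{E}$. In the exponential model,
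\[
r_n\leq\beta^*\log n+O(1)
\]
for all $(\lambda,\kappa,\mu)\in(0,\infty)^{3d}$ and all $a>a_+$. Equality holds on a nonempty open set of parameters. If $J$ is positive, then $\beta^*=d-\frac12$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:exact}, \ref{thm:phase} and~\ref{thm:realize}. For a positive chain, $\beta(w)$ is half the length of $w$. The maximal length $2d-1$ is attained by $(1,2,1,3,\dots,1,d,1)$.
\end{proof}

Sparse chains can give larger exponents. For a birth--death chain with $p_1>0$, the last word has $\beta(w)=(d-1)^2+\frac12$.

With a few more phases, the exponent can be superlinear in $d$ even for positive chains. We use the following theorem of Wiernik and Sharir \cite{WS}. There is an absolute constant $c_0>0$ such that, for every $d$, some $d$ nonvertical line segments in the plane have a lower envelope with at least $c_0d\,\alpha(d)$ pieces. That is, there are abscissas $z_1<\dots<z_m$, with $m\geq c_0d\,\alpha(d)$, each with a unique lowest segment, and consecutive abscissas have different lowest segments.

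\begin{theorem}
\label{thm:ackermann}
For every irreducible chain $J$ on $d$ states and every $t>0$, there is a queue with $\mu_i=1$ and acyclic phase-type requirements with four phases such that, for all $a>a_+$,
\[
r_n=\beta\log n+O(1)\qquad\text{with }\beta\geq\tfrac12c_0d\,\alpha(d).
\]
\end{theorem}
\begin{proof}
Move and scale the segments so that all $z_k$ lie in $(0,t)$. Attach two steep rays to segment $i$ to obtain the graph of a convex function $\max_{j\leq3}l_{ij}$, with $l_{ij}$ affine. If the rays are steep enough, the unique minimizing index at each $z_k$ is unchanged. Add a common linear function so that all slopes are at most $-2$.

For $N\geq1$, write
\[
H_i(x)=\sum_{j=1}^3e^{Nl_{ij}(x)}=\sum_{j=1}^3c_{ij}e^{-\kappa_{ij}x},\qquad c_{ij}>0,\quad\kappa_{ij}>1.
\]
Since $N^{-1}\log H_i\to\max_jl_{ij}$, we may fix $N$ so that the $H_i$ have the same unique minimizing indices at the $z_k$. For small $\eta>0$, define $\lambda_i$ and $\Fb_i$ by $\Fb_i(0)=1$ and
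\begin{align*}
\lambda_i\Fb_i(x)&=e^{-x}-\eta H_i(x)\\
&=\Big(1-\eta\sum_jc_{ij}\kappa_{ij}\Big)e^{-x}+\sum_j\eta c_{ij}(\kappa_{ij}-1)\,\frac{\kappa_{ij}e^{-x}-e^{-\kappa_{ij}x}}{\kappa_{ij}-1}.
\end{align*}
The fraction is the tail of a sum of two independent exponential variables with rates $\kappa_{ij}$ and $1$, and all weights are positive. Thus $\Fb_i$ describes at most one of three initial phases followed by a final phase of rate $1$. The index maximizing $\lambda_i\Fb_i(z_k)$ is unique and changes from each $z_k$ to the next.

Now perturb $\lambda_1,\dots,\lambda_d$ slightly, one after the other, keeping these maximizing indices. Each ratio $\Fb_i/\Fb_j$ is analytic, so it has finitely many critical values on $[0,t]$. By avoiding finitely many values at each step, we can arrange that all crossings of the curves $\lambda_i\Fb_i$ in $[0,t]$ are transversal, involve only two curves, and avoid $0$ and $t$. The densities are positive, so the queue is regular with $x_0=t$ and $h=\max_i\lambda_i\Fb_i(t)$. Its itinerary has length at least $m$, and Theorem~\ref{thm:exact} applies.
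\end{proof}

\section{Examples: remainders of polynomial size}
We now show that Theorem~\ref{thm:general} is best possible. Two states suffice, and neither the arrival rate nor the work rate has to be modulated. The two requirement distributions will be nearly equal, with tails that cross at many scales.

\begin{theorem}
\label{thm:converse}
Let $\rho_n\geq0$ be nondecreasing and satisfy \eqref{eq:test}. Let $J$ be an irreducible two-state chain, let $t>0$ and let $0<\zeta<1$. Put $\lambda_i=\mu_i=1$ and $\Fb_1(x)=e^{-x}$. There is a tail $\Fb_2$, with a continuous density between $(1-\zeta)e^{-x}$ and $(1+\zeta)e^{-x}$, such that for every $a>a_+$ we have $r_n\geq\rho_n$ for all large $n$.
\end{theorem}
\begin{proof}
For $j\geq1$ let $b_j=j^{-2}+\rho_{2^{j+1}}/\sqrt{j2^j}$. Grouping the terms of \eqref{eq:test} into dyadic blocks shows that $\sum_jb_j<\infty$. Choose $\omega_j\geq1$ with $\omega_j\to\infty$ and $\sum_j\omega_j^2b_j<\infty$, and put
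\[
K_j=\Big\lceil\omega_jb_j\sqrt{2^j/j}\,\Big\rceil,\qquad l_j=\omega_j\sqrt{j2^{-j}}.
\]
Then $K_j\geq2^{j/2}j^{-5/2}$, and $K_jl_j\leq2\omega_j^2b_j$ for large $j$. So for some $j_0$ we can place, for every $j\geq j_0$, a collection of $2K_j$ open intervals of length $l_j$ in $(0,t)$, all of them disjoint. We call these the cells of level $j$.

Fix a smooth function $\chi$ with compact support in $(0,1)$ that takes both signs and satisfies $|\chi'|\leq\zeta e^{-t}$. On a cell $(z,z+l_j)$ of level $j$, put
\[
\psi(x)=\omega_j^{-2}l_j\,\chi\big((x-z)/l_j\big),
\]
and put $\psi=0$ outside the cells. The contributions of the levels have disjoint supports and their $C^1$ norms tend to $0$. Hence $\psi$ is continuously differentiable, and $|\psi'(x)|\leq\zeta e^{-x}$. So $\Fb_2(x)=e^{-x}+\psi(x)$ is a tail with the required density.

Since the work rate is $1$, we have $a_+=\int_0^t\max_i\Fb_i(x)\,\dd x$ and
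\[
R(J)=\int_0^t\Big(\max_i\Fb_i(x)-\Fb_{J(t-x)}(x)\Big)\,\dd x.
\]
Suppose that $x\mapsto J(t-x)$ is constant on a cell of level $j$. Then this cell contributes the integral of $\psi^+$ or of $\psi^-$ over it, which is at least $c\,\omega_j^{-2}l_j^2=cj2^{-j}$. If $J$ has at most $K_j$ jumps, there are at least $K_j$ such cells, so $R(J)\geq cjK_j2^{-j}$. The probability of more than $K_j$ jumps is at most $(qt)^{K_j}/K_j!$. For large $j$ this is at most $e^{-cjK_j}$, because $\log K_j\geq cj$.

For $2^j\leq n<2^{j+1}$ and large $j$, it follows that $\EE e^{-\theta nR(J)}\leq2e^{-cjK_j}$. Also, $jK_j\geq\omega_jb_j\sqrt{j2^j}\geq\omega_j\rho_n$. Now \eqref{eq:rlow} gives
\[
r_n\geq\tfrac12\log n-C+c\,\omega_j\rho_n,
\]
which exceeds $\rho_n$ for large $n$.
\end{proof}

\begin{corollary}
\label{co:test}
A nondecreasing sequence $\rho_n\geq0$ satisfies $r_n\geq\rho_n$ for all large $n$, for some queue as in Section~2 and some $a>a_+$, if and only if \eqref{eq:test} holds. Furthermore, for every positive sequence $\epsilon_n\to0$ there is a two-state queue with $r_n\geq\epsilon_n\sqrt{n\log n}$ for infinitely many $n$.
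\end{corollary}
\begin{proof}
The equivalence follows from Theorems~\ref{thm:general} and~\ref{thm:converse}. For the second statement, choose $2\leq n_1<n_2<\dots$ with $\sum_k\epsilon_{n_k}<\infty$ and put $\rho_n=\sum_{k:n_k\leq n}\epsilon_{n_k}\sqrt{n_k\log n_k}$. The series \eqref{eq:test} is then at most $C\sum_k\epsilon_{n_k}$.
\end{proof}

For instance, the remainder can eventually exceed $\sqrt n\,(\log n)^{-1/2-\epsilon}$ for any $\epsilon>0$. On the other hand, every queue as in Section~2 has $\liminf_nr_n/\sqrt{n/\log n}=0$.

Our last example shows that Theorem~\ref{thm:general} does not extend to diffusive background processes, even for exponential requirements.

\begin{example}
In \cite[Ex.~4.9]{JMDW}, the requirements are standard exponential, and state $y\in[0,1]$ has arrival rate $ny$ and work rate $1-y$. It is shown there that an irreducible chain on $\{0,1\}$ and a Brownian motion reflected at $0$ and $1$ give the same LDP, with $a_+=t$. Their remainders are very different. We may still use \eqref{eq:rup} and \eqref{eq:rlow}, since these rely only on the mixed Poisson representation.

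If the chain starts in state $1$ with positive probability, then $\PP(R(J)=0)>0$, so $r_n=\frac12\log n+O(1)$.

For the reflected Brownian motion, $R(J)\geq\int_0^t(1-J(s))\,\dd s$. The process $1-J$ is distributed as the distance from $y+W$ to $2\mathbb{Z}$, where $W$ is a standard Brownian motion and $y\in[0,1]$. Put $\tau=n^{-2/3}$. The event that $\sqrt\tau\leq W\leq2\sqrt\tau$ throughout $[\tau/2,\tau]$ has a probability $c_1>0$ that does not depend on $n$. If $n\geq27$, then on this event $\int_0^\tau(1-J(s))\,\dd s\geq1/(2n)$, whatever the value of $y$. The Markov property gives
\[
\EE e^{-\theta nR(J)}\leq\big(1-c_1+c_1e^{-\theta/2}\big)^{\lfloor t/\tau\rfloor}.
\]
Hence $r_n\geq cn^{2/3}$ for large $n$.
\end{example}

\section{Discussion and concluding remarks}
For a finite irreducible background chain and positive arrival and work rates, we have determined how far the error term $o(n)$ in the overflow asymptotics can be reduced. With exponential requirements the answer is $\beta^*\log n$, and with arbitrary requirements it is given by the series \eqref{eq:test}. Both answers come from the number of times that the environment must switch to keep the Poisson parameter near its maximum.

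Several questions remain open. For positive chains and acyclic requirements with four phases, the worst coefficient of $\log n$ lies between $\frac12c_0d\,\alpha(d)$ and $\frac12\DS_8(d)$, and we have not closed this gap. We also do not know whether two or three phases allow superlinear growth. For exponential queues that are not regular, we have given an upper bound but no exact asymptotics.

All results concern overflow at a finite time. Levels below the smallest attainable parameter need a separate argument, because the two terms in the analogue of \eqref{eq:identity} then have opposite signs. The stationary queue is not covered either, since Proposition~\ref{pr:dual} uses that the horizon is finite.

\appendix
\section{Poisson tail probabilities}
The first statement below is the Poisson case of the Bahadur--Rao theorem \cite{BR}. The second describes the effect of lowering the mean.

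\begin{lemma}
\label{lem:poisson}
Let $0<a_+<a$ and $k=\lceil na\rceil$. As $n\to\infty$,
\[
\Pi_n(na_+)\sim\frac{(a_+/a)^{k-na}}{(1-a_+/a)\sqrt{2\pi na}}\,e^{-nI(a)}.
\]
The ratio $\Pi_n(na_+-u)/\Pi_n(na_+)$ is at most $e^{-\theta u}$ for $0\leq u\leq na_+$ and at least $e^{-Cu}$ for $0\leq u\leq na_+/2$. It converges to $e^{-\theta u}$, locally uniformly in $u\geq0$.
\end{lemma}
\begin{proof}
We have $\Pi_n'(z)=e^{-z}z^{k-1}/(k-1)!$. For $0<z<k$, it follows that
\[
\frac zk\leq\frac{\Pi_n(z)}{\Pi_n'(z)}=\sum_{j\geq1}\frac{z^j}{k(k+1)\cdots(k+j-1)}\leq\frac z{k-z}.
\]
Thus $(\log\Pi_n)'\geq\theta$ on $(0,na_+]$, and $(\log\Pi_n)'\leq2(a+1)/a_+$ on $[na_+/2,na_+]$. If $z/n\to a_+$, the sum tends to $1/\theta$ by dominated convergence. Integrating $(\log\Pi_n)'$ proves the claims about the ratio. The first claim follows from $\Pi_n(na_+)\sim\Pi_n'(na_+)/\theta$ and Stirling's formula.
\end{proof}

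\section{Following a given path}
The following estimate is uniform in the path and needs no continuity of the tails.

\begin{lemma}
\label{lem:follow}
For every path $f$ with $K$ jumps and every $n\geq2$,
\[
-\log\PP\big(R(J)\leq R(f)+1/n\big)\leq C(K+1)\log\big(n(K+1)\big).
\]
\end{lemma}
\begin{proof}
Suppose that a path $\tilde f$ differs from $f$ on a set of measure at most $\tau$. Then $x_{\tilde f}\leq x_f+\mu^*\tau$. Monotonicity of the tails and the substitution $x=x_f(s)$ give
\[
\phi_t(f)-\phi_t(\tilde f)\leq\tau\max_i\lambda_i+\sum_i\frac{\lambda_i}{\mu_i}\int_0^\infty\big(\Fb_i(x)-\Fb_i(x+\mu^*\tau)\big)\,\dd x\leq C_2\tau
\]
for a constant $C_2$, since each integral is at most $\mu^*\tau$.

Put $N=\lceil C_2tn(K+1)\rceil$ and divide $(0,t]$ into the intervals $((j-1)t/N,jt/N]$. Mark the first interval and those that contain a jump of $f$. Consider the event that $J(jt/N)=f(jt/N)$ for $j=1,\dots,N$ and that $J$ does not jump in unmarked intervals. On this event, $J$ and $f$ differ on a set of measure at most $(K+1)t/N$, so $R(J)\leq R(f)+1/n$.

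By irreducibility, all transition probabilities over a time $t/N$ are at least $cN^{-(d-1)}$, with $c\leq1$ independent of $N$. By the Markov property, the event has probability at least $e^{-qt}(cN^{-(d-1)})^{K+1}$.
\end{proof}

\end{document}
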